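\documentclass{siamltex}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Hartman--Grobman theorem and the reduction principle for delay
control systems with atomic linear part}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }Retarded delay systems with additive, bounded controls are
considered. The linear part is assumed to be atomic at the maximal delay; for
discrete delays this means that the coefficient of the largest delay is
invertible. The nonlinearity has a small Lipschitz constant and, unless the
linear part is hyperbolic, it is bounded. It is proved that, on every ball in
the state space of continuous functions, the control semiflow is topologically
conjugate to the product of its flow on the center manifold and a hyperbolic
linear semiflow. In particular, the theorems of Hartman--Grobman and
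Shoshitaishvili hold on a full neighborhood of every equilibrium of a $C^{1}$
retarded equation with atomic linearization. For discrete delays the
invertibility assumption cannot be omitted, and the conjugacy theorem also holds
in the Hilbert space $M_{2}$. For a fixed number of equations and a fixed sign
of the determinant of the atom, hyperbolic equilibria are classified by the
maximal delay and the unstable dimension.

\section{Introduction\label{Section1}}

We study the topological type of the semiflows generated by control systems of
the form
\begin{equation}
\dot{x}(t)=Lx_{t}+g(\theta_{t}u,x_{t})+\sum_{i=0}^{p}B_{i}u(t-h_{i}),\quad
u\in\mathcal{U},\quad x_{0}=\varphi\in C. \label{system}
\end{equation}
Here $C:=C([-h,0],\mathbb{R}^{n})$, $x_{t}(s):=x(t+s)$, $0=h_{0}<h_{1}
<\cdots<h_{p}=h$, and $B_{i}\in\mathbb{R}^{n\times m}$. The set $\mathcal{U}$
consists of all $u\in L^{\infty}(\mathbb{R},\mathbb{R}^{m})$ with values in a
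nonvoid compact convex set $\Omega$, and $\theta_{t}u:=u(t+\cdot)$. The choice
$\Omega=\{0\}$ gives autonomous equations. The map $g$ is a Lipschitz
perturbation, and $L\varphi=\int_{[-h,0]}d\mu(s)\varphi(s)$ for a finite matrix
valued measure $\mu$. One calls $L$ \emph{atomic} at $-h$ if
\begin{equation}
A:=\mu(\{-h\})\text{ is invertible.} \label{atomic}
\end{equation}
For discrete delays,
\begin{equation}
L\varphi=\sum_{i=0}^{p}A_{i}\varphi(-h_{i}), \label{discrete}
\end{equation}
this is the condition $\det A_{p}\not=0$.

For $g=0$ and discrete delays, Colonius \cite{Col24} introduced the control
semiflow on $\mathcal{U}\times M_{2}$, where $M_{2}=\mathbb{R}^{n}\times
L^{2}([-h,0],\mathbb{R}^{n})$. He showed that it is injective precisely when
$\det A_{p}\not=0$, and that in the hyperbolic case a translation in each fiber
conjugates it to its homogeneous part \cite[Propositions 4.3 and 7.3]{Col24}.
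This raises the question whether injectivity is enough for the conjugacy theory
known in finite dimensions. That theory includes the Hartman--Grobman theorem
(cf. Pugh \cite{Pugh69}, Palmer \cite{Pal73}), the reduction principle of
Shoshitaishvili \cite{Sho72} and Palmer \cite{Pal75}, and the classification of
hyperbolic linear flows (cf. Robinson \cite{Rob99}). Conjugacies for finite
dimensional control systems are due to Baratchart, Chyba, and Pomet
\cite{BCP07} and to Colonius and Santana \cite{ColSan11}.

The classical proofs follow every solution backward in time. For a delay
equation this is impossible, since solutions become smoother as time increases
and most states have no past. Accordingly, the known Hartman--Grobman theorems
for retarded equations are partial. The results of Sternberg \cite{Ste93} and
Farkas \cite{Far01} concern finite dimensional invariant sets, and the
nonautonomous results of Barreira and Valls \cite{BarV20} and Casta\~{n}eda and
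Elorreaga \cite{CasE25} construct maps on the unstable bundle. For partial
linearization of noninvertible maps see Aulbach and Garay \cite{AulG94}.
Conjugacies on a full neighborhood were obtained by Lu \cite{Lu91} and Bates and
Lu \cite{BatL94} for parabolic equations with growing spectral gaps, and
recently by Liu, Lu, and Shi \cite{LLS26} for the Navier--Stokes equation on the
three dimensional torus. Already for $\dot{x}(t)=-x(t-1)$ the spectral gaps tend
to zero. We are not aware of a published Hartman--Grobman theorem on a full
neighborhood in the state space of a retarded equation.

Our main result is Theorem \ref{Theorem_main}. Let $L$ be atomic at $-h$, let
the Lipschitz constant of $g$ be small, and let $g$ be bounded if $L$ is not
hyperbolic. Then, on every ball in $C$, the control semiflow of (\ref{system})
is conjugate to the product of its flow on the center manifold and the
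hyperbolic part of the linear semiflow. No differentiability, nonresonance, or
spectral gap condition is imposed. Corollary \ref{Corollary_local} deduces the
Hartman--Grobman theorem and the reduction principle for $C^{1}$ equations with
atomic linearization. For every $L$ of the form (\ref{discrete}) with
$\det A_{p}=0$ these conclusions fail for some cubic nonlinearity; cf.
Proposition \ref{Proposition_sharp}. If $L$ and $g$ involve only discrete
delays, the main result also holds in $M_{2}$; cf. Theorem \ref{Theorem_M2}.
Finally, Theorem \ref{Theorem_classification} shows that two hyperbolic
equilibria with atomic linearizations, the same $n$, and the same sign of
$\det A$ are locally conjugate if and only if their maximal delays and their
unstable dimensions agree.

The idea is to give every state a past which is a distribution. Backward
continuation of sufficiently smooth states under condition (\ref{atomic}) is
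classical (Hale and Verduyn Lunel \cite[Section 2.5]{HVL93}), and distributional
solutions of linear equations have been studied, e.g., by Cooke and Verduyn
Lunel \cite{CVL93}. The new ingredient is a cut-off which allows us to evaluate
the nonlinearity on distributions while keeping control of its Lipschitz
constant. The modified equation has a unique solution on $\mathbb{R}$ through
every state, and fixed point arguments of the kind used by Palmer \cite{Pal75}
become available. The cut-off changes the equation at rough states arbitrarily
close to the origin. This is corrected by a second homeomorphism, which compares
solutions after one delay interval.

Section \ref{Section2} collects facts on linear equations, the control semiflow,
and the center manifold. Section \ref{Section3} constructs the cut-off, and
Section \ref{Section4} solves the modified equation backward in time. Section
\ref{Section5} gives a global conjugacy for the modified system, and Section
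\ref{Section6} returns to system (\ref{system}). Section \ref{Section7} treats
the state space $M_{2}$, and Section \ref{Section8} contains the classification.
\medskip

\textbf{Notation}: We use the maximum norm $|\cdot|$ on $\mathbb{R}^{n}$ and
write $\Vert\cdot\Vert$ for supremum norms and operator norms. The space of
$\mathbb{R}^{n}$-valued distributions on an open interval $I$ is
$\mathcal{D}^{\prime}(I)$. For $x\in\mathcal{D}^{\prime}(\mathbb{R})$ the
segment $x_{t}\in\mathcal{D}^{\prime}(-h,0)$ is the restriction of
$x(t+\cdot)$. A \emph{local conjugacy} of semiflows $\psi$ and $\psi^{\prime}$
is a homeomorphism $H:O\rightarrow O^{\prime}$ between open subsets of their
state spaces such that, for $y\in O$ and $t\geq0$, the inclusions
$\psi_{[0,t]}(y)\subset O$ and $\psi_{[0,t]}^{\prime}(H(y))\subset O^{\prime}$
are equivalent and imply $H(\psi_{t}(y))=\psi_{t}^{\prime}(H(y))$. The semiflows
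are \emph{locally conjugate at }$0$ if there is such a map with $H(0)=0$.
Restrictions of local conjugacies to open subsets are local conjugacies, hence
this is an equivalence relation.

\section{Delay equations and the control semiflow\label{Section2}}

The facts on linear equations used here can be found in Hale and Verduyn Lunel
\cite[Chapter 7]{HVL93} and Diekmann, van Gils, Verduyn Lunel, and Walther
\cite[Chapters I and IV]{DGVW95}.

The equation $\dot{y}(t)=Ly_{t}$ generates a semigroup $T(t)$ on $C$, and $T(t)$
is compact for $t\geq h$. The characteristic roots are the zeros of
$\det\Delta(\lambda)$, where $\Delta(\lambda):=\lambda I-\int e^{\lambda s}
d\mu(s)$. Every right half plane contains only finitely many of them. Fix
$\eta>0$ such that all roots with $|\operatorname{Re}\lambda|\leq2\eta$ lie on
the imaginary axis. There is an invariant decomposition
$C=V^{-}\oplus V^{0}\oplus V^{+}$ with projections $\Pi^{-},\Pi^{0},\Pi^{+}$. The
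spaces $V^{0}$ and $V^{+}$ are finite dimensional and consist of smooth
functions, $T$ extends to a group on them, and for some $K_{0}>0$
\[
\Vert T(t)\Pi^{-}\Vert+\Vert T(-t)\Pi^{+}\Vert\leq K_{0}e^{-2\eta t},\qquad
\Vert T(\pm t)\Pi^{0}\Vert\leq K_{0}e^{\eta t/2}\qquad\text{for }t\geq0.
\]
We call $L$ hyperbolic if $V^{0}=\{0\}$. These estimates show that solutions $y$
of the homogeneous equation satisfy
\begin{equation}
\begin{array}{lll}
y(t)=O(e^{-\eta t})\text{ on }[0,\infty) & \Longrightarrow & y_{0}\in V^{-},\\
y(t)=O(e^{\eta t})\text{ on }(-\infty,0] & \Longrightarrow & y_{0}\in V^{+},\\
y(t)=O(e^{\eta|t|})\text{ on }\mathbb{R} & \Longrightarrow & y_{0}\in V^{0}.
\end{array}
\label{growth}
\end{equation}
Let $\Pi$ be the spectral projection onto a finite sum $V$ of real generalized
eigenspaces, and let $A_{V}$ be the generator of $T$ on $V$. The formula for
$\Pi$ in terms of the adjoint eigenfunctions shows that $\Pi$ has no atom at
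$-h$. Furthermore, there is a linear map $D_{V}:\mathbb{R}^{n}\rightarrow V$
such that, for every solution of $\dot{x}(t)=Lx_{t}+F(t)$, the function
$\xi(t)=\Pi x_{t}$ solves
\begin{equation}
\dot{\xi}(t)=A_{V}\xi(t)+D_{V}F(t). \label{projected}
\end{equation}

Write $(Px)(t):=\dot{x}(t)-Lx_{t}$. This is convolution with a compactly
supported distribution, hence $P$ acts continuously on
$\mathcal{D}^{\prime}(\mathbb{R})$. We use the weights and norms
\[
w_{\pm}(t):=e^{\pm\eta t},\quad w_{0}(t):=e^{\eta|t|},\quad
|F|_{j}:=\operatorname*{ess\,sup}_{t\in\mathbb{R}}\frac{|F(t)|}{w_{j}(t)}
\quad\text{for }j\in\{-,0,+\}.
\]
Let $E_{j}$ be the Banach space of continuous functions
$v:\mathbb{R}\rightarrow\mathbb{R}^{n}$ with $|v|_{j}<\infty$. These spaces are
invariant under time shifts, and $E_{\pm}\subset E_{0}$.

\begin{lemma}
\label{Lemma_Green}There is $K>0$ with the following properties.

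(i) If $|F|_{\pm}<\infty$, then $Pv=F$ has a unique solution
$v=\mathcal{G}_{\pm}F$ in $E_{\pm}$, and $|v|_{\pm}\leq K|F|_{\pm}$.

(ii) If $|F|_{0}<\infty$, then $Pv=F$ has a unique solution $v=\mathcal{G}_{0}F$
in $E_{0}$ with $\Pi^{0}v_{0}=0$, and $|v|_{0}\leq K|F|_{0}$.

(iii) If $F^{k}\rightarrow F$ weak$^{\ast}$ in $L^{\infty}$, then
$\mathcal{G}_{0}F^{k}\rightarrow\mathcal{G}_{0}F$ locally uniformly.
\end{lemma}

\begin{proof}
Uniqueness follows from (\ref{growth}). Extend the fundamental matrix solution
by zero to $t<0$, and subtract the residues of $e^{\lambda t}\Delta(\lambda)^{-1}$
at the roots with $\operatorname{Re}\lambda>\pm\eta$. The result $X_{\pm}$ is a
fundamental solution of $P$, and $X_{\pm}/w_{\pm}$ decays exponentially for
$|t|\rightarrow\infty$. Hence $\mathcal{G}_{\pm}F:=X_{\pm}\ast F$ satisfies (i).
Put
\[
\mathcal{G}_{0}F:=\mathcal{G}_{-}(\mathbf{1}_{(-\infty,0)}F)+\mathcal{G}_{+}
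(\mathbf{1}_{(0,\infty)}F).
\]
By (\ref{growth}) the segments at time $0$ of the two summands lie in $V^{-}$
and $V^{+}$, respectively. This proves (ii). For fixed $t$ the value
$(\mathcal{G}_{0}F)(t)$ is the integral of $F$ against an integrable kernel.
This gives pointwise convergence in (iii), and the differential equation gives
local equicontinuity.
\end{proof}

Test functions separate the elements of $V^{0}$. Choosing test functions dual to
a basis of $V^{0}$, we obtain a continuous linear map
$\Lambda:\mathcal{D}^{\prime}(-h,0)\rightarrow V^{0}$ which is the identity on
$V^{0}$. Let $\Vert\Lambda\Vert$ be its norm as a map from $L^{\infty}$ to $C$.
Unless stated otherwise, we assume (\ref{atomic}) from now on, and we define
\begin{equation}
\ell:=1+2\Vert\Lambda\Vert,\qquad\varepsilon_{0}:=\frac{1}{4\ell\max\{\Vert
A^{-1}\Vert,Ke^{\eta h}\}}. \label{epsilon}
\end{equation}
These constants depend only on $L$.

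With the weak$^{\ast}$ topology, $\mathcal{U}$ is compact and metrizable, and
$\theta$ is a continuous flow on it; cf. \cite[Section 4]{Col24}. We abbreviate
$b_{u}(t):=\sum_{i}B_{i}u(t-h_{i})$ for $t\in\mathbb{R}$. The hypothesis on the
nonlinearity is the following.\smallskip

(H$_{\varepsilon}$) The map $g:\mathcal{U}\times C\rightarrow\mathbb{R}^{n}$ is
continuous and $|g(u,\varphi)-g(u,\psi)|\leq\varepsilon\Vert\varphi-\psi\Vert$
for all $u,\varphi,\psi$. If $L$ is not hyperbolic, then $g$ is bounded.
\smallskip

Under this hypothesis (\ref{system}) has a unique solution on $[-h,\infty)$, and
\[
\Phi_{t}(u,\varphi):=(\theta_{t}u,x_{t}),\quad t\geq0,
\]
defines the control semiflow on $\mathcal{U}\times C$. It is continuous. Indeed,
let $x$ be the solution for $(u,\varphi)$ and let $u^{k}\rightarrow u$. Then
$\int_{0}^{t}[g(\theta_{s}u^{k},x_{s})+b_{u^{k}}(s)]ds$ converges, locally
uniformly in $t$, to the corresponding integral for $u$, and Gronwall's lemma
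applies.

We need the following form of the center manifold theorem.

\begin{proposition}
\label{Proposition_center}Assume (H$_{\varepsilon}$) with
$\varepsilon\leq\ell\varepsilon_{0}$. For every
$(u,\xi)\in\mathcal{U}\times V^{0}$ the differential equation in (\ref{system})
has a unique solution $c=c^{u,\xi}\in E_{0}$ on $\mathbb{R}$ with
$\Pi^{0}c_{0}=\xi$. It depends continuously on $(u,\xi)$, locally uniformly in
time. The functions $c_{t}-\Pi^{0}c_{t}$ and their derivatives are bounded
uniformly in $t,u$, and $\xi$.
\end{proposition}

\begin{proof}
Let $y^{\xi}(t):=(T(t)\xi)(0)$. By Lemma \ref{Lemma_Green}(ii) the desired
solutions are the solutions in $E_{0}$ of
\begin{equation}
c=y^{\xi}+\mathcal{G}_{0}F,\qquad F(t)=g(\theta_{t}u,c_{t})+b_{u}(t).
\label{center}
\end{equation}
The right hand side is a contraction in $c$, since
$K\varepsilon e^{\eta h}\leq1/4$. This gives existence, uniqueness, and a bound
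$|c|_{0}\leq K_{1}(1+\Vert\xi\Vert)$. If $(u^{k},\xi^{k})\rightarrow(u,\xi)$, the
corresponding solutions are locally equicontinuous by the differential equation.
Every limit point is a solution in $E_{0}$ for $(u,\xi)$, hence it equals
$c^{u,\xi}$. This proves continuity.

Uniqueness implies $c(t+\cdot)=c^{\theta_{t}u,\Pi^{0}c_{t}}$. In particular, the
functions $c$ are uniformly bounded if $V^{0}=\{0\}$. Thus in both cases of
(H$_{\varepsilon}$) the function $F$ in (\ref{center}) is bounded uniformly in
$u$ and $\xi$. Hence $c_{0}-\xi=(\mathcal{G}_{0}F)_{0}$ and its derivative are
uniformly bounded, and a time shift gives the last assertion.
\end{proof}

The center manifold is parametrized by $W(u,\xi):=c_{0}^{u,\xi}$. It carries the
continuous flow
\[
\Phi_{t}^{c}(u,\xi):=(\theta_{t}u,\Pi^{0}c_{t}^{u,\xi}),\quad t\in\mathbb{R},
\]
on $\mathcal{U}\times V^{0}$. By (\ref{projected}) this flow is generated by the
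ordinary differential equation
\[
\dot{\xi}=A_{V^{0}}\xi+D_{V^{0}}\left[g(\theta_{t}u,W(\theta_{t}u,\xi))
+b_{u}(t)\right].
\]
If $L$ is hyperbolic, then $\Phi^{c}$ is just the shift $\theta$, and $c^{u,0}$
is the unique bounded entire solution. Our aim is to compare $\Phi$ with the
product semiflow
\begin{equation}
\Psi_{t}(u,\xi,\zeta):=(\Phi_{t}^{c}(u,\xi),T(t)\zeta)\quad\text{on }
\mathcal{U}\times V^{0}\times(V^{-}\oplus V^{+}). \label{product}
\end{equation}

\section{A cut-off for distributions\label{Section3}}

This section replaces $g$ by a bounded nonlinearity which is defined for
distributions. We use the H\"{o}lder norm
\[
\Vert\varphi\Vert_{\ast}:=\Vert\varphi\Vert+\sup_{s\not=s^{\prime}}
\frac{|\varphi(s)-\varphi(s^{\prime})|}{(|s-s^{\prime}|/h)^{1/4}}\in[0,\infty],
\quad\varphi\in C.
\]
The map in the next lemma averages on finer and finer scales, and limits the
change from one scale to the next.

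\begin{lemma}
\label{Lemma_cutoff}For every $\rho>0$ there is a map
$\pi_{\rho}:\mathcal{D}^{\prime}(-h,0)\rightarrow C$ with bounded range and the
following properties.

(i) If $\varphi^{k}\rightarrow\varphi$ in $\mathcal{D}^{\prime}(-h,0)$, then
$\pi_{\rho}(\varphi^{k})\rightarrow\pi_{\rho}(\varphi)$ in $C$.

(ii) If $\varphi-\psi$ is a bounded function, then
$\Vert\pi_{\rho}(\varphi)-\pi_{\rho}(\psi)\Vert\leq\Vert\varphi-\psi\Vert$.

(iii) If $\varphi\in C$ and $\Vert\varphi\Vert_{\ast}\leq\rho$, then
$\pi_{\rho}(\varphi)=\varphi$.
\end{lemma}

\begin{proof}
Fix a smooth function $\omega\geq0$ with compact support in $(-h,0)$ and
integral $1$. For $j\geq0$ and $s\in[-h,0]$ let
\[
(S_{j}\varphi)(s):=\int_{-h}^{0}\omega(\sigma)\,\varphi\left(s+2^{-j}
(\sigma-s)\right)d\sigma.
\]
This is the value of $\varphi$ on the test function
$\tau\mapsto2^{j}\omega(s+2^{j}(\tau-s))$. For fixed $j$ these test functions
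depend continuously on $s\in[-h,0]$, and their supports lie in a common compact
subset of $(-h,0)$. Hence $S_{j}$ maps $\mathcal{D}^{\prime}(-h,0)$ into $C$. By
the Banach--Steinhaus theorem it maps convergent sequences to uniformly
convergent sequences.

Put $\rho_{j}:=2^{-j/4}\rho$ and $q_{-1}(\varphi):=0$. Define, pointwise in $s$
and for each of the $n$ components,
\[
q_{j}(\varphi):=\operatorname{med}\left(q_{j-1}(\varphi)-\rho_{j},\;
S_{j}\varphi,\;q_{j-1}(\varphi)+\rho_{j}\right),\quad j\geq0,
\]
where $\operatorname{med}$ is the middle one of three real numbers. Then
$\Vert q_{j}(\varphi)-q_{j-1}(\varphi)\Vert\leq\rho_{j}$. Thus $q_{j}(\varphi)$
converges in $C$, uniformly in $\varphi$, to a limit $\pi_{\rho}(\varphi)$ of
norm at most $\sum_{j}\rho_{j}$. Every $q_{j}$ has property (i), hence so has
$\pi_{\rho}$.

If each of three numbers changes by at most $d$, their median changes by at most
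$d$. Since $\Vert S_{j}\varphi-S_{j}\psi\Vert\leq\Vert\varphi-\psi\Vert$,
induction gives $\Vert q_{j}(\varphi)-q_{j}(\psi)\Vert\leq\Vert\varphi-\psi\Vert$
for all $j$, and (ii) follows.

If $\Vert\varphi\Vert_{\ast}\leq\rho$, then $\Vert S_{0}\varphi\Vert\leq\rho_{0}$.
For $j\geq1$ the arguments of $\varphi$ in $S_{j}$ and $S_{j-1}$ differ by at
most $2^{-j}h$, so that $\Vert S_{j}\varphi-S_{j-1}\varphi\Vert\leq\rho_{j}$. By
induction $q_{j}(\varphi)=S_{j}\varphi$, and this converges to $\varphi$.
\end{proof}

From now on let $g$ satisfy (H$_{\varepsilon_{0}}$), and put
\[
N_{\rho}:=\{\varphi\in C\mid\Vert\varphi-\Lambda\varphi\Vert_{\ast}<\rho\}.
\]
We have $c_{t}-\Lambda c_{t}=(I-\Lambda)(c_{t}-\Pi^{0}c_{t})$. By Proposition
\ref{Proposition_center}, all segments $c_{t}^{u,\xi}$ therefore lie in
$N_{\rho}$ if $\rho$ is large enough. We fix any such $\rho$ and define
\[
\tilde{g}(u,\varphi):=g\left(u,\Lambda\varphi+\pi_{\rho}(\varphi-\Lambda\varphi)
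\right)\quad\text{for }(u,\varphi)\in\mathcal{U}\times\mathcal{D}^{\prime}(-h,0).
\]
The map $\tilde{g}$ is bounded, since $g$ is bounded or $\Lambda=0$. By Lemma
\ref{Lemma_cutoff} it is sequentially continuous, it coincides with $g$ on
$\mathcal{U}\times N_{\rho}$, and
\begin{equation}
|\tilde{g}(u,\varphi)-\tilde{g}(u,\psi)|\leq\ell\varepsilon_{0}\Vert\varphi-\psi
\Vert\quad\text{whenever }\varphi-\psi\text{ is a bounded function.}
\label{Lipschitz}
\end{equation}
Note that this constant does not depend on $\rho$. The \emph{modified system} is
\begin{equation}
Px=F_{u}[x],\qquad F_{u}[x](t):=\tilde{g}(\theta_{t}u,x_{t})+b_{u}(t).
\label{modified}
\end{equation}
The restriction of $\tilde{g}$ to $\mathcal{U}\times C$ satisfies
(H$_{\ell\varepsilon_{0}}$), hence (\ref{modified}) defines a continuous
semiflow $\tilde{\Phi}$ on $\mathcal{U}\times C$. The functions $c^{u,\xi}$ solve
(\ref{modified}) by the choice of $\rho$. Proposition \ref{Proposition_center},
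applied to $\tilde{g}$, shows that (\ref{modified}) has no other solutions in
$E_{0}$. Thus $\Phi$ and $\tilde{\Phi}$ have the same center manifold and the
same flow $\Phi^{c}$.

\section{Backward continuation\label{Section4}}

For every $x\in\mathcal{D}^{\prime}(\mathbb{R})$ the function
$t\mapsto\tilde{g}(\theta_{t}u,x_{t})$ is continuous, and $F_{u}[x]$ is bounded
uniformly in $u$ and $x$. Hence equation (\ref{modified}) makes sense for
distributions. We call its solutions in $\mathcal{D}^{\prime}(\mathbb{R})$
\emph{generalized solutions}. Dominated convergence shows that
\begin{equation}
u^{k}\rightarrow u,\ x^{k}\rightarrow x\text{ in }\mathcal{D}^{\prime}
(\mathbb{R})\quad\Longrightarrow\quad F_{u^{k}}[x^{k}]\rightarrow F_{u}[x]
\text{ weak}^{\ast}\text{ in }L^{\infty}. \label{closed}
\end{equation}
In particular, limits of generalized solutions are generalized solutions. Let
$\mathcal{S}(u)$ be the set of generalized solutions for the control $u$ which
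agree on $(-h,\infty)$ with a continuous function on $[-h,\infty)$. For
$x\in\mathcal{S}(u)$ and $t\geq0$ one has $x(t+\cdot)\in\mathcal{S}(\theta_{t}u)$
and $\tilde{\Phi}_{t}(u,x_{0})=(\theta_{t}u,x_{t})$.

First we rewrite the operator $P$ using (\ref{atomic}). For $\delta\in(0,h]$ let
$L_{1}$ and $L_{2}$ be given by the restrictions of $\mu$ to $(-h,-h+\delta)$ and
$[-h+\delta,0]$, respectively. Fix $\delta$ so small that
\begin{equation}
L\varphi=A\varphi(-h)+L_{1}\varphi+L_{2}\varphi\quad\text{with }\Vert A^{-1}
\Vert\,\Vert L_{1}\Vert\leq1/2. \label{splitting}
\end{equation}
Let $\mathcal{D}_{a}^{\prime}$ be the space of distributions on $\mathbb{R}$ with
support in $(-\infty,a]$. Convolution of distributions whose supports are
bounded above is defined and associative, and convolution with a fixed one is
sequentially continuous on each $\mathcal{D}_{a}^{\prime}$.

By (\ref{splitting}) the operator $(Jv)(t):=Av(t-h)+L_{1}v_{t}$ can be inverted
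by a Neumann series. The operator $\Gamma:=-J^{-1}$ is convolution with a finite
matrix valued measure supported in $(-\infty,-h]$. It maps
$\mathcal{D}_{a+h}^{\prime}$ bijectively onto $\mathcal{D}_{a}^{\prime}$, it
preserves bounded continuous functions, and for these
\begin{equation}
|(\Gamma F)(t)|\leq2\Vert A^{-1}\Vert\sup_{s\geq t+h}|F(s)|. \label{Gamma}
\end{equation}
The operator $P+J$ sends $v$ to $t\mapsto\dot{v}(t)-L_{2}v_{t}$, hence it maps
$\mathcal{D}_{a}^{\prime}$ into $\mathcal{D}_{a+h-\delta}^{\prime}$. With
$Q:=J^{-1}(P+J)$ we obtain
\begin{equation}
\Gamma P=I-Q\quad\text{and}\quad Q\mathcal{D}_{a}^{\prime}\subset
\mathcal{D}_{a-\delta}^{\prime}. \label{Q}
\end{equation}
In particular, every $v\in\mathcal{D}_{a}^{\prime}$ is given by the locally
finite sum
\begin{equation}
v=\sum_{j\geq0}Q^{j}\Gamma Pv. \label{inverse}
\end{equation}

\begin{theorem}
\label{Theorem_backward}The modified system (\ref{modified}) has the following
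properties.

(i) Two generalized solutions for the same control which agree on a half line
$(a,\infty)$ are equal.

(ii) For every $u\in\mathcal{U}$ the map $x\mapsto x_{0}$ is a bijection of
$\mathcal{S}(u)$ onto $C$.

(iii) Let $x^{k}\in\mathcal{S}(u^{k})$ and $x\in\mathcal{S}(u)$. If
$(u^{k},x_{0}^{k})\rightarrow(u,x_{0})$ in $\mathcal{U}\times C$, then
$x^{k}\rightarrow x$ in $\mathcal{D}^{\prime}(\mathbb{R})$.
\end{theorem}

\begin{proof}
(i) Let $x$ and $\hat{x}$ be generalized solutions with
$v:=x-\hat{x}\in\mathcal{D}_{a}^{\prime}$. By (\ref{Q}),
\[
v=Qv+\Gamma\left(F_{u}[x]-F_{u}[\hat{x}]\right).
\]
On $(a-\delta,\infty)$ the first summand vanishes, hence $v$ is a bounded
continuous function there. Let $d$ be the supremum of $|v|$ on this interval.
For $s>a-\delta+h$ estimate (\ref{Lipschitz}) gives
$|F_{u}[x](s)-F_{u}[\hat{x}](s)|\leq\ell\varepsilon_{0}d$. Now (\ref{Gamma}) and
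(\ref{epsilon}) imply $d\leq d/2$. Thus $v\in\mathcal{D}_{a-\delta}^{\prime}$,
and induction gives $v=0$.

(ii) Injectivity follows from (i) and forward uniqueness. For surjectivity, let
$x^{0}$ be the solution of (\ref{modified}) for $t\geq0$ with initial state
$\varphi\in C$, extended by zero to $(-\infty,-h)$. Put $a_{k}:=-h-k\delta$. We
construct distributions $x^{k}$ with
\begin{equation}
F_{u}[x^{k}]-Px^{k}\in\mathcal{D}_{a_{k}+h}^{\prime}\quad\text{and}\quad
x^{k+1}-x^{k}\in\mathcal{D}_{a_{k}}^{\prime}. \label{steps}
\end{equation}
The first inclusion holds for $k=0$. Suppose that it holds for $k$, and let
$r:=\Gamma(F_{u}[x^{k}]-Px^{k})\in\mathcal{D}_{a_{k}}^{\prime}$. On the Banach
space of bounded continuous functions vanishing on $[a_{k},\infty)$ consider
\[
v\mapsto\Gamma\left(F_{u}[x^{k}+r+v]-F_{u}[x^{k}]\right).
\]
The function in parentheses is bounded and continuous, and it vanishes for
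$t\geq a_{k}+h$. Hence the space is mapped into itself. By (\ref{Lipschitz}) and
(\ref{Gamma}) the map is a contraction with constant $1/2$. Let $v$ be its fixed
point and put $x^{k+1}:=x^{k}+r+v$. Then
\[
\Gamma\left(F_{u}[x^{k+1}]-Px^{k+1}\right)=v+r-\Gamma P(r+v)=Q(r+v)\in
\mathcal{D}_{a_{k+1}}^{\prime},
\]
which completes the induction step.

By (\ref{steps}) there is a distribution $x$ which agrees with $x^{k}$ on
$(a_{k},\infty)$ for every $k$. On $(a_{k}+h,\infty)$ equation (\ref{modified})
involves only this restriction. Hence $x\in\mathcal{S}(u)$ and $x_{0}=\varphi$.

(iii) By continuity of $\tilde{\Phi}$ we have $x^{k}\rightarrow x$ locally
uniformly on $[-h,\infty)$. Let $\chi$ be smooth with $\chi=0$ on $(-\infty,0]$
and $\chi=1$ on $[1,\infty)$. Then $\chi x^{k}\rightarrow\chi x$, and
$(1-\chi)x^{k}\in\mathcal{D}_{1}^{\prime}$ satisfies
\[
P\left((1-\chi)x^{k}\right)=F_{u^{k}}[x^{k}]-P(\chi x^{k}).
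\]
Every subsequence has a further subsequence along which the bounded functions
$F_{u^{k}}[x^{k}]$ converge weak$^{\ast}$. Along it, (\ref{inverse}) shows that
$x^{k}$ converges in $\mathcal{D}^{\prime}(\mathbb{R})$. By (\ref{closed}) the
limit is a generalized solution for $u$. It agrees with $x$ on $(-h,\infty)$,
hence it equals $x$ by (i).
\end{proof}

\section{The global conjugacy for the modified system\label{Section5}}

Theorem \ref{Theorem_backward} applies in particular to the homogeneous equation
$Pz=0$. Denote the corresponding solution space by $\mathcal{Z}$. It is
isomorphic to $C$, and it splits as
$\mathcal{Z}=\mathcal{Z}^{-}\oplus\mathcal{Z}^{0}\oplus\mathcal{Z}^{+}$ with
$\mathcal{Z}^{j}:=\{z\in\mathcal{Z}\mid z_{0}\in V^{j}\}$. The elements of
$\mathcal{Z}^{0}\subset E_{0}$ and of $\mathcal{Z}^{+}$ are smooth entire
solutions, while those of $\mathcal{Z}^{-}$ are in general only distributions.

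The first lemma assigns a hyperbolic linear part to every solution.

\begin{lemma}
\label{Lemma_part}For every $x\in\mathcal{S}(u)$ there are unique
$z^{\pm}(x)\in\mathcal{Z}^{\pm}$ with
\[
x-z^{-}(x)-z^{+}(x)\in E_{0}.
\]
The states $z^{\pm}(x)_{0}\in V^{\pm}$ depend continuously on $(u,x_{0})$.
\end{lemma}

\begin{proof}
The distribution $x-\mathcal{G}_{0}F_{u}[x]$ lies in $\mathcal{Z}$, and its
components in $\mathcal{Z}^{\pm}$ have the required property. By (\ref{growth})
we have $(\mathcal{Z}^{-}\oplus\mathcal{Z}^{+})\cap E_{0}=\{0\}$, which gives
uniqueness. Continuity follows from the formula
\[
z^{\pm}(x)_{0}=\Pi^{\pm}\left(x_{0}-(\mathcal{G}_{0}F_{u}[x])_{0}\right)
\]
together with Theorem \ref{Theorem_backward}(iii), (\ref{closed}), and Lemma
\ref{Lemma_Green}(iii).
\end{proof}

The next lemma provides a nonlinear substitute for adding a stable or an
unstable solution of the homogeneous equation. It is to be read with the upper
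signs throughout or with the lower signs throughout.

\begin{lemma}
\label{Lemma_action}For $x\in\mathcal{S}(u)$ and $z\in\mathcal{Z}^{\pm}$ the set
$x+z+E_{\pm}$ contains exactly one element of $\mathcal{S}(u)$, denoted by
$x\boxplus z$. The state $(x\boxplus z)_{0}$ depends continuously on
$(u,x_{0},z_{0})$, and
\begin{equation}
(x\boxplus z)\boxplus(-z)=x,\quad z^{\pm}(x\boxplus z)=z^{\pm}(x)+z,\quad
z^{\mp}(x\boxplus z)=z^{\mp}(x). \label{action}
\end{equation}
Furthermore, $(x\boxplus z)(t+\cdot)=x(t+\cdot)\boxplus z(t+\cdot)$ for $t\geq0$.
\end{lemma}

\begin{proof}
For $v\in E_{\pm}$ consider the bounded continuous function
\[
R(v):=F_{u}[x+z+v]-F_{u}[x].
\]
We claim that there is a constant $K_{2}$ with
\begin{equation}
|R(0)|_{\pm}\leq K_{2}(1+\Vert z_{0}\Vert). \label{R0}
\end{equation}
Let $z\in\mathcal{Z}^{-}$. For $t\geq0$ estimate (\ref{Lipschitz}) gives
$|R(0)(t)|\leq\ell\varepsilon_{0}K_{0}e^{-2\eta t}\Vert z_{0}\Vert$. For $t<0$ we
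use that $\tilde{g}$ is bounded and $w_{-}(t)\geq1$. For $z\in\mathcal{Z}^{+}$ the
two half lines change roles. This proves (\ref{R0}). By (\ref{Lipschitz}) we
also have
\[
|R(v)-R(\hat{v})|_{\pm}\leq\ell\varepsilon_{0}e^{\eta h}|v-\hat{v}|_{\pm}.
\]
Now $x+z+v$ lies in $\mathcal{S}(u)$ if and only if $Pv=R(v)$. By Lemma
\ref{Lemma_Green}(i) this is equivalent to $v=\mathcal{G}_{\pm}R(v)$. By
(\ref{epsilon}) the right hand side is a contraction of $E_{\pm}$ with constant
$1/4$. Hence there is a unique solution $v$, and
$|v|_{\pm}\leq2KK_{2}(1+\Vert z_{0}\Vert)$.

Suppose that $(u^{k},x_{0}^{k},z_{0}^{k})\rightarrow(u,x_{0},z_{0})$. By Theorem
\ref{Theorem_backward}(iii), $x^{k}+z^{k}\rightarrow x+z$ in
$\mathcal{D}^{\prime}(\mathbb{R})$. The corresponding functions $v^{k}$ are
bounded in $E_{\pm}$, and the $Pv^{k}$ are bounded in $L^{\infty}$. By the
Arzel\`{a}--Ascoli theorem every subsequence has a further subsequence converging
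locally uniformly to some $v\in E_{\pm}$. By (\ref{closed}) we have
$x+z+v\in\mathcal{S}(u)$, hence $x+z+v=x\boxplus z$. This proves continuity.

The first identity in (\ref{action}) and the assertion on time shifts follow from
uniqueness. The other two identities hold since $E_{\pm}\subset E_{0}$.
\end{proof}

\begin{theorem}
\label{Theorem_global}There is a homeomorphism
$\tilde{H}:\mathcal{U}\times C\rightarrow\mathcal{U}\times V^{0}\times
(V^{-}\oplus V^{+})$ which preserves the first component and satisfies
\[
\tilde{H}\circ\tilde{\Phi}_{t}=\Psi_{t}\circ\tilde{H}\text{ for }t\geq0\quad
\text{and}\quad\tilde{H}(u,W(u,\xi))=(u,\xi,0).
\]
\end{theorem}

\begin{proof}
We define the inverse map. Given $(u,\xi,\zeta)$, let
$z^{\pm}\in\mathcal{Z}^{\pm}$ be the solutions with $z_{0}^{\pm}=\Pi^{\pm}\zeta$,
and put
\[
x:=(c^{u,\xi}\boxplus z^{+})\boxplus z^{-},\qquad\Theta(u,\xi,\zeta):=(u,x_{0}).
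\]
The map $\Theta$ is continuous by Proposition \ref{Proposition_center} and Lemma
\ref{Lemma_action}. Since $\boxplus$ commutes with time shifts,
$\Theta\circ\Psi_{t}=\tilde{\Phi}_{t}\circ\Theta$. By (\ref{action}) the data are
recovered from $x$ by
\begin{equation}
z^{\pm}=z^{\pm}(x),\qquad c=\left(x\boxplus(-z^{-})\right)\boxplus(-z^{+}),
\qquad\xi=\Pi^{0}c_{0}. \label{recover}
\end{equation}
Since $x$ is determined by $(u,x_{0})$, the map $\Theta$ is injective.

Conversely, let $x\in\mathcal{S}(u)$ be arbitrary and define $z^{\pm},c$, and
$\xi$ by (\ref{recover}). Then $z^{\pm}(c)=0$, which means that $c\in E_{0}$. As
noted at the end of Section \ref{Section3}, it follows that $c=c^{u,\xi}$. Hence
$\Theta(u,\xi,z_{0}^{-}+z_{0}^{+})=(u,x_{0})$ by (\ref{action}). In view of Theorem
\ref{Theorem_backward}(ii), $\Theta$ is surjective. By Lemmas \ref{Lemma_part}
and \ref{Lemma_action}, the formulas (\ref{recover}) show that
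$\tilde{H}:=\Theta^{-1}$ is continuous. Finally,
$\Theta(u,\xi,0)=(u,W(u,\xi))$.
\end{proof}

\section{Linearization and reduction\label{Section6}}

The set $N_{\rho}$, on which $g$ and $\tilde{g}$ agree, has void interior in $C$.
But if $\rho$ is large, solutions starting in a given ball lie in $N_{\rho}$ at
time $h$. We therefore define
\[
O:=\Phi_{h}^{-1}(\mathcal{U}\times N_{\rho}),\qquad\tilde{O}:=\tilde{\Phi}
_{h}^{-1}(\mathcal{U}\times N_{\rho}).
\]
These sets are open. Indeed, for either system the state $x_{h}\in C$ depends
continuously on $(u,\varphi)$, and its H\"{o}lder seminorm $[x_{h}]_{1/2}$ of
exponent $1/2$ is bounded for bounded $\varphi$. The inequality
$[\psi]_{1/4}^{2}\leq2\Vert\psi\Vert\,[\psi]_{1/2}$ then shows that $x_{h}$ depends
continuously on $(u,\varphi)$ in the norm $\Vert\cdot\Vert_{\ast}$.

\begin{lemma}
\label{Lemma_replace}For every $(u,\varphi)\in O$ there is a unique
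$\tilde{\varphi}\in C$ with
$\tilde{\Phi}_{h}(u,\tilde{\varphi})=\Phi_{h}(u,\varphi)$. The map
$H_{1}(u,\varphi):=(u,\tilde{\varphi})$ is a local conjugacy
$O\rightarrow\tilde{O}$ of $\Phi$ and $\tilde{\Phi}$.
\end{lemma}

\begin{proof}
Let $x$ be the solution of (\ref{system}) for $(u,\varphi)\in O$. We look for a
continuous function $v$ on $[-h,h]$ which vanishes on $[0,h]$, such that $x+v$
solves (\ref{modified}) on $[0,h]$. Subtracting the two equations, one sees that
this is equivalent to
\begin{equation}
v(t-h)=-A^{-1}\left[L_{1}v_{t}+L_{2}v_{t}+\tilde{g}(\theta_{t}u,x_{t}+v_{t})
-g(\theta_{t}u,x_{t})\right],\quad t\in[0,h]. \label{replace}
\end{equation}
The right hand side is continuous in $t$. It vanishes at $t=h$, since $v_{h}=0$
and $x_{h}\in N_{\rho}$. Hence it defines a map of $\{v\in C\mid v(0)=0\}$ into
itself. Endow this space with the norm $\max_{s}e^{\kappa s}|v(s)|$, where
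$\kappa>0$. The value at $s=t-h$ depends only on $v|_{[s,0]}$, and the term with
$L_{2}$ involves only arguments $\geq s+\delta$. Hence the Lipschitz constant of
the map is at most
\[
\Vert A^{-1}\Vert\left(\Vert L_{1}\Vert+e^{-\kappa\delta}\Vert L_{2}\Vert
+\ell\varepsilon_{0}\right)\leq\tfrac{3}{4}+e^{-\kappa\delta}\Vert A^{-1}\Vert\,
\Vert L_{2}\Vert,
\]
which is less than $1$ for large $\kappa$. Thus (\ref{replace}) has a unique
solution $v$, and $\tilde{\varphi}=\varphi+v_{0}$. For fixed $v$ the right hand
side of (\ref{replace}) depends continuously on $(u,\varphi)$, uniformly in $t$.
Therefore $H_{1}$ is continuous. Its values lie in $\tilde{O}$. Interchanging $g$
and $\tilde{g}$ we obtain a continuous map $\tilde{O}\rightarrow O$, which is
inverse to $H_{1}$ by uniqueness.

Let $\tilde{x}$ be the solution of (\ref{modified}) for $(u,\tilde{\varphi})$, so
that $\tilde{x}_{h}=x_{h}$. Suppose that $\Phi_{s}(u,\varphi)\in O$ for all
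$s\in[0,t]$, that is, $x_{s+h}\in N_{\rho}$. Then $x$ solves (\ref{modified}) on
$[h,t+h]$, and forward uniqueness gives $\tilde{x}=x$ on $[0,t+h]$. Hence
$\tilde{\Phi}_{s}(u,\tilde{\varphi})\in\tilde{O}$ for $s\in[0,t]$, and
\[
\tilde{\Phi}_{h}\left(\tilde{\Phi}_{t}(u,\tilde{\varphi})\right)=\Phi_{h}
\left(\Phi_{t}(u,\varphi)\right).
\]
This says that $\tilde{\Phi}_{t}(u,\tilde{\varphi})=H_{1}(\Phi_{t}(u,\varphi))$.
The converse implication between the two inclusions follows by symmetry.
\end{proof}

Now we can state the main result. Recall that $\varepsilon_{0}>0$ depends only
on $L$.

\begin{theorem}
\label{Theorem_main}Consider the delay control system (\ref{system}). Assume that
$L$ is atomic at $-h$ and that $g$ satisfies (H$_{\varepsilon_{0}}$) with
$\varepsilon_{0}$ given by (\ref{epsilon}). Then for every $R>0$ there are an open
set $O\subset\mathcal{U}\times C$ and a homeomorphism $H$ of $O$ onto an open
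subset of $\mathcal{U}\times V^{0}\times(V^{-}\oplus V^{+})$ with the following
properties.

(i) The set $O$ contains all $(u,\varphi)$ with $\Vert\varphi\Vert\leq R$, and it
contains the center manifold.

(ii) The map $H$ preserves the first component, and $H(u,W(u,\xi))=(u,\xi,0)$.

(iii) The map $H$ is a local conjugacy of the control semiflow $\Phi$ and the
product semiflow $\Psi$ in (\ref{product}).

In particular, if $L$ is hyperbolic, then $H$ is a local conjugacy of $\Phi$ and
the linear semiflow $(u,\varphi)\mapsto(\theta_{t}u,T(t)\varphi)$ on
$\mathcal{U}\times C$.
\end{theorem}

\begin{proof}
The solutions of (\ref{system}) with $\Vert\varphi\Vert\leq R$ and their
derivatives are uniformly bounded on $[0,h]$. Hence we may choose $\rho$ in
Section \ref{Section3} so large that their states at time $h$ lie in $N_{\rho}$.
Then (i) holds. Put $H:=\tilde{H}\circ H_{1}$. Assertion (iii) follows from
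Theorem \ref{Theorem_global} and Lemma \ref{Lemma_replace}. The functions
$c^{u,\xi}$ solve both systems, so $H_{1}$ is the identity on the center manifold,
and (ii) follows.
\end{proof}

\begin{remark}
For $g=0$ the map $H_{1}$ is the identity and $\boxplus$ is ordinary addition. In
the hyperbolic case $H$ then subtracts the bounded entire solution, and one
recovers the conjugacy of Colonius \cite[Proposition 7.3]{Col24}.
\end{remark}

The Hartman--Grobman theorem and the reduction principle follow by localization.

\begin{corollary}
\label{Corollary_local}Let $f$ be a $C^{1}$ map from a neighborhood of $0\in C$
to $\mathbb{R}^{n}$ with $f(0)=0$, and assume that $L:=Df(0)$ is atomic at $-h$.

(i) The semiflow of $\dot{x}(t)=f(x_{t})$ is locally conjugate at $0$ to the
product of its flow on a local center manifold and the restriction of $T$ to
$V^{-}\oplus V^{+}$. If $L$ is hyperbolic, it is locally conjugate at $0$ to $T$.

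(ii) There is $r>0$ such that, for $\Omega$ in a sufficiently small ball around
the origin, the control semiflow of $\dot{x}(t)=f(x_{t})+b_{u}(t)$ admits a local
conjugacy to a semiflow of the form (\ref{product}), which maps
$\mathcal{U}\times\{\Vert\varphi\Vert<r\}$ onto a neighborhood of
$\mathcal{U}\times\{0\}\times\{0\}$.
\end{corollary}

\begin{proof}
Let $\varphi^{r}$ be obtained from $\varphi$ by truncating all components at
$\pm r$. The map $\varphi\mapsto\varphi^{r}$ has Lipschitz constant $1$. Hence
$g(\varphi):=f(\varphi^{r})-L\varphi^{r}$ satisfies (H$_{\varepsilon_{0}}$) for
small $r$. Apply Theorem \ref{Theorem_main} with $R=r$ and restrict $H$ to
$\Vert\varphi\Vert<r$, where the equation has not been changed. Since $g(0)=0$,
equation (\ref{center}) gives $|c^{u,0}|_{0}\leq2K\Vert b_{u}\Vert$. Thus
$W(0,0)=0$, and $\Vert W(u,0)\Vert<r$ for all $u$ if $\Omega$ is small. Both
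assertions now follow from Theorem \ref{Theorem_main}(ii) and (iii).
\end{proof}

\begin{remark}
Any localization satisfying (H$_{\varepsilon_{0}}$) may be used in this proof,
for instance the one in \cite[Chapter IX]{DGVW95}, which yields smooth center
manifolds for smooth $f$. Parameters are also covered. Suppose that
$f(\alpha,\varphi)$ and $D_{\varphi}f(\alpha,\varphi)$ are continuous near
$(0,0)\in\mathbb{R}^{m}\times C$ and that $f(0,\cdot)$ is as above. Take
$B_{i}=0$, a small ball $\Omega$, and
$g(u,\varphi):=f(\int_{0}^{1}u(s)ds,\varphi^{r})-L\varphi^{r}$. The constant
controls $u\equiv\alpha$ then give conjugacies which are defined on a fixed ball
and depend continuously on $\alpha$.
\end{remark}

For discrete delays the assumption $\det A_{p}\not=0$ cannot be omitted.

\begin{proposition}
\label{Proposition_sharp}Let $L$ be given by (\ref{discrete}) with
$\det A_{p}=0$. Then there is a homogeneous cubic map
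$q:\mathbb{R}^{n}\rightarrow\mathbb{R}^{n}$ such that the semiflow on $C$ of
\[
\dot{x}(t)=Lx_{t}+q(x(t-h))
\]
is not locally conjugate at $0$ to the product of any flow on $V^{0}$ and the
restriction of $T$ to $V^{-}\oplus V^{+}$.
\end{proposition}

\begin{proof}
Write $A_{p}=G_{1}\operatorname{diag}(I_{k},0)G_{2}$ with invertible matrices
$G_{1},G_{2}$, and put
\[
q(y):=G_{1}\left(0,\ldots,0,(G_{2}y)_{k+1}^{3},\ldots,(G_{2}y)_{n}^{3}\right)
^{\top}.
\]
Then $y\mapsto A_{p}y+q(y)$ is injective. Hence the equation determines $x(t-h)$
from $\dot{x}(t)$ and the values $x(t-h_{i})$ with $i<p$. Going backward in steps
of length $h-h_{p-1}$, one finds that all time-$t$ maps of the semiflow are
injective.

On the other hand, let $0\not=\varphi\in C$ have values in $\ker A_{p}$ and
support in $[-h,-h_{p-1})$. As in \cite[Proposition 3.5]{Col24}, the linear
solution vanishes for $t\geq0$. Thus $\varphi\in V^{-}$,
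$\Vert T(t)\varphi\Vert\leq\Vert\varphi\Vert$, and $T(h)\varphi=0$. For small
$\varphi$, a local conjugacy would produce a nonzero state which the nonlinear
semiflow maps to $0$. This contradicts injectivity.
\end{proof}

\section{The state space $M_{2}$\label{Section7}}

In this section the state at time $t$ is $(x(t),x_{t})\in M_{2}$. We assume that
$L$ is given by (\ref{discrete}) and that
\begin{equation}
g(u,\varphi)=g_{0}(u,\varphi(0),\varphi(-h_{1}),\ldots,\varphi(-h_{p})),
\label{g0}
\end{equation}
so that the equation makes sense for such states. The spaces $V^{0}$ and $V^{+}$
and the flow $\Phi^{c}$ are the same as before, while $V^{-}$ now denotes the
stable subspace in $M_{2}$.

\begin{theorem}
\label{Theorem_M2}Let $L$ and $g$ be given by (\ref{discrete}) and (\ref{g0}).
Assume that $\det A_{p}\not=0$ and that (H$_{\varepsilon_{0}}$) holds. Then
Theorem \ref{Theorem_main} remains valid with $M_{2}$ in place of $C$.
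\end{theorem}

\begin{proof}
We use the same modified system (\ref{modified}).

\textbf{Step 1:} Both systems define continuous semiflows on
$\mathcal{U}\times M_{2}$.

Two functions which have the same initial state and are continuous on
$[0,\infty)$ differ by a continuous function. Hence Picard iteration gives
existence and uniqueness, using (\ref{Lipschitz}) for the modified system. For
bounded initial states the solutions are bounded in $W^{1,2}(0,\tau)$ for each
$\tau>0$, and thus in the H\"{o}lder norm of exponent $1/2$. If controls and
initial states converge, every uniform limit point of the solutions on
$[0,\tau]$ solves the limit problem. This gives continuity. As in Section
\ref{Section6}, the sets $O$ and $\tilde{O}$ defined by the condition
$x_{h}\in N_{\rho}$ are open, and $O$ contains $\mathcal{U}$ times a given ball in
$M_{2}$ if $\rho$ is large.

\textbf{Step 2:} Theorem \ref{Theorem_global} holds in $M_{2}$.

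In the definitions of $\mathcal{S}(u)$ and $\mathcal{Z}$ we now require that the
restriction to $(-h,\infty)$ is a function which is square integrable on
$(-h,0)$ and continuous on $[0,\infty)$. This class is preserved when continuous
functions are added, and the proofs in Sections \ref{Section4} and \ref{Section5}
apply with one change. In the proof of (\ref{R0}) for $z\in\mathcal{Z}^{-}$, we
use boundedness of $\tilde{g}$ for all $t<h$. For $t\geq h$ the segment $z_{t}$
is continuous, and $\Vert z_{t}\Vert$ is at most a constant times $e^{-2\eta t}$
times the $M_{2}$-norm of the initial state.

\textbf{Step 3:} Lemma \ref{Lemma_replace} holds in $M_{2}$.

Let $x$ solve (\ref{system}) with initial point in $O$. Theorem
\ref{Theorem_backward}, applied at time $h$, gives a unique generalized solution
$\tilde{x}$ of (\ref{modified}) which is continuous on $[0,\infty)$ and satisfies
$\tilde{x}_{h}=x_{h}$. It depends continuously on the initial point as an element
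of $\mathcal{D}^{\prime}(\mathbb{R})$. In the sense of distributions on
$(0,\infty)$,
\[
A_{p}\tilde{x}(t-h)=\beta(t)-\tilde{g}(\theta_{t}u,\tilde{x}_{t})-\sum_{i<p}
A_{i}\tilde{x}(t-h_{i}),\qquad\beta:=\dot{\tilde{x}}-b_{u}.
\]
The function $\beta$ is square integrable on bounded subintervals of
$(0,\infty)$. On $(0,h)$ it equals $Lx_{t}+g(\theta_{t}u,x_{t})$, which depends
continuously in $L^{2}$ on the initial point. So does the term with $\tilde{g}$,
by dominated convergence. Finitely many steps of length $h-h_{p-1}$ now show that
$\tilde{x}$ is a square integrable function on $(-h,h)$, and that its initial
state depends continuously in $M_{2}$ on that of $x$ and on $u$. This defines
$H_{1}:O\rightarrow\tilde{O}$.

Conversely, let $\tilde{x}$ solve (\ref{modified}) with initial point in
$\tilde{O}$. Then $\beta(t)=L\tilde{x}_{t}+\tilde{g}(\theta_{t}u,\tilde{x}_{t})$
depends continuously in $L^{2}(0,h)$ on this point. Put $x:=\tilde{x}$ on $[0,h]$.
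We have to solve, for almost all $t\in(0,h)$,
\[
A_{p}x(t-h)+g_{0}(\theta_{t}u,x(t),\ldots,x(t-h))=\beta(t)-\sum_{i<p}A_{i}
x(t-h_{i}).
\]
Since $\Vert A_{p}^{-1}\Vert\varepsilon_{0}<1$, this determines $x(t-h)$ uniquely.
The solution is continuous in $\theta_{t}u$ and uniformly Lipschitz in $\beta(t)$
and in the values $x(t-h_{i})$ with $i<p$. Proceeding in steps again, we obtain a
unique initial function in $L^{2}$, and it depends continuously on the data. Thus
$H_{1}$ is a homeomorphism. The last paragraph of the proof of Lemma
\ref{Lemma_replace} applies without change, and $H:=\tilde{H}\circ H_{1}$ has the
asserted properties.
\end{proof}

\begin{remark}
In the hyperbolic case $g$ may be linear. Hence the hyperbolic systems with
$\det A_{p}\not=0$ considered in \cite[Section 7]{Col24} are structurally stable
in the following sense. After a sufficiently small change of
$A_{0},\ldots,A_{p}$ and an arbitrary change of $B_{0},\ldots,B_{p}$, the control
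semiflow is conjugate, on every ball in $M_{2}$, to the homogeneous part of the
unperturbed system.
\end{remark}

\section{Classification of hyperbolic equilibria\label{Section8}}

We return to the state space of continuous functions and consider equations
without controls. In finite dimensions a hyperbolic equilibrium is determined,
up to local conjugacy, by its stable and unstable dimensions. For delay equations
the maximal delay appears as an invariant.

\begin{theorem}
\label{Theorem_classification}For $i=1,2$ let $f^{(i)}$ be a $C^{1}$ map from a
neighborhood of $0$ in $C([-h^{(i)},0],\mathbb{R}^{n})$ to $\mathbb{R}^{n}$ with
$f^{(i)}(0)=0$. Assume that $Df^{(i)}(0)$ is hyperbolic and atomic at $-h^{(i)}$,
and that the atoms satisfy $\det A^{(1)}\det A^{(2)}>0$. Then the semiflows of
$\dot{x}(t)=f^{(i)}(x_{t})$ are locally conjugate at $0$ if and only if
$h^{(1)}=h^{(2)}$ and the unstable subspaces have the same dimension.
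\end{theorem}

\begin{proof}
By Corollary \ref{Corollary_local} it suffices to consider the linear semiflows
$T^{(1)}$ and $T^{(2)}$.

\textbf{Step 1:} The conditions are necessary.

Let $H:O^{(1)}\rightarrow O^{(2)}$ be a local conjugacy with $H(0)=0$. We may
assume that both sets are bounded. The points with a complete backward orbit in
$O^{(i)}$ form a neighborhood of $0$ in the unstable subspace, and $H$ maps these
two sets onto each other. By invariance of domain the unstable dimensions agree.

Suppose that $t:=h^{(1)}<h^{(2)}$. For a small ball $B$ around $0$, the closure of
$T^{(1)}(t)B$ is a compact subset of $O^{(1)}$. Hence
$T^{(2)}(t)H(B)=H(T^{(1)}(t)B)$ is relatively compact, and $T^{(2)}(t)$ is a compact
operator. This is impossible, because the restriction of $T^{(2)}(t)\varphi$ to
$[-h^{(2)},-t]$ is a translate of $\varphi|_{[t-h^{(2)},0]}$. By symmetry,
$h^{(1)}=h^{(2)}$.

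\textbf{Step 2:} For fixed $n,h$, and $d\geq0$ we assign a local conjugacy class
$[L]_{d}$ to every $L$ which is atomic at $-h$, whether it is hyperbolic or not.

The function $\det\Delta$ is entire of exponential type. On the real axis it
behaves like $\lambda^{n}$ for $\lambda\rightarrow\infty$, and like
$\det(-A)e^{-n\lambda h}$ for $\lambda\rightarrow-\infty$. Hence it is not a
polynomial times an exponential, and by Hadamard's theorem it has infinitely many
zeros.

Let $\gamma<0$ be such that no root has real part $\gamma$. Write
$C=V\oplus V^{\prime}$ for the spectral decomposition in which $V$ belongs to the
roots with $\operatorname{Re}\lambda>\gamma$. We take $\gamma$ so negative that
$N:=\dim V\geq d$. Let $[L]_{d}$ be the local conjugacy class at $0$ of the
semiflow
\[
(y_{1},y_{2},\varphi)\mapsto(e^{t}y_{1},e^{-t}y_{2},T(t)\varphi)\quad\text{on }
\mathbb{R}^{d}\times\mathbb{R}^{N-d}\times V^{\prime}.
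\]
Finite dimensional hyperbolic linear flows with the same stable and unstable
dimensions are conjugate; cf. \cite[Chapter IV]{Rob99}. Therefore $[L]_{d}$ does
not depend on $\gamma$. For the same reason, $[L]_{d}$ is the class of $T$ if $L$
is hyperbolic with $\dim V^{+}=d$.

\textbf{Step 3:} The class $[L]_{d}$ is locally constant in $L$.

Let $\Pi$ be the projection onto $V$ along $V^{\prime}$. System (\ref{projected})
is controllable. Indeed, for $\xi\in V$ choose a smooth function $x$ with
$x_{0}=0$ and $x_{2h}=\xi$, and take $F=Px$. By the pole shifting theorem (cf.
Sontag \cite[Chapter 5]{Son98}) there is a linear map
$G:V\rightarrow\mathbb{R}^{n}$ such that $A_{V}+D_{V}G$ has $d$ positive
eigenvalues and $N-d$ eigenvalues in $(\gamma,0)$. Put $L^{\sharp}:=L+G\Pi$. This
functional has the same atom at $-h$ as $L$. Its semigroup agrees with $T$ on
$V^{\prime}$, and on $C/V^{\prime}\cong V$ it induces the flow generated by
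$A_{V}+D_{V}G$. Thus $L^{\sharp}$ is hyperbolic with unstable dimension $d$, it has
no root with real part $\gamma$, and its spectral subspace for
$\operatorname{Re}\lambda>\gamma$ has dimension $N$.

The compact operator $T(h)$ depends continuously on $L$ in the operator norm, and
the spectral projections above are Riesz projections of $T(h)$. Hence, for
$\hat{L}$ close to $L$, the projection $\hat{\Pi}$ for
$\operatorname{Re}\lambda>\gamma$ is defined, has rank $N$, and is close to $\Pi$.
Then
\[
\hat{L}^{\sharp}:=\hat{L}+G\Pi\hat{\Pi}
\]
is close to $L^{\sharp}$ and has the same spectral properties as just listed. On
$\ker\hat{\Pi}$ the semigroups of $\hat{L}^{\sharp}$ and $\hat{L}$ agree, and they
decay faster than $e^{\gamma t}$. Since $\ker\hat{\Pi}$ has codimension $N$, it is
the spectral subspace of $\hat{L}^{\sharp}$ for $\operatorname{Re}\lambda<\gamma$.
It follows that the semigroups of $L^{\sharp}$ and $\hat{L}^{\sharp}$ lie in
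$[L]_{d}$ and $[\hat{L}]_{d}$, respectively. They are locally conjugate at $0$ by
Theorem \ref{Theorem_main}, applied to the linear part $L^{\sharp}$ with
$\Omega=\{0\}$ and $g=\hat{L}^{\sharp}-L^{\sharp}$. Hence $[\hat{L}]_{d}=[L]_{d}$.

\textbf{Step 4:} The conditions are sufficient.

The atomic functionals with a given sign of $\det A$ form a connected set, namely
the product of a component of $\mathrm{GL}(n,\mathbb{R})$ and the vector space of
measures without an atom at $-h$. By Step 3, $[L]_{d}$ is constant on this set.
Taking for $d$ the common unstable dimension, we conclude from Step 2 that
$T^{(1)}$ and $T^{(2)}$ are locally conjugate at $0$.
\end{proof}

\begin{remark}
For example, $\dot{x}(t)=-x(t-1)$ and $\dot{x}(t)=-x(t-1/2)$ are both
exponentially stable, but their semiflows on $C([-1,0],\mathbb{R})$ and
$C([-1/2,0],\mathbb{R})$ are not locally conjugate at $0$. Step 1 of the proof
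does not use that $n$ and the sign of $\det A$ are the same for the two equations.
We do not know whether these two quantities are themselves invariants of local
conjugacy.
\end{remark}

\end{document}
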